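# Train without Freezing: A Sharp Noise Threshold for Representation Learning under Spurious Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained under spurious correlations can often be repaired by retraining its last layer in the test environment. For a two-layer linear network, Ye, Zou and Zhang (2023) bounded the resulting error in terms of the ratio of core noise to spurious noise. They also showed that freezing unsupervised features (FTT) makes the error optimal at every core noise level except one, $\eta_*$. We determine how far these results can be improved. For gradient flow we prove an exact lower bound: in high dimension its features are worth no more than a single feature, at every noise ratio. Stochastic gradient descent (SGD) behaves differently. We identify its limiting feature space and prove a sharp threshold located exactly at $\eta_*$. When the core direction is an eigenvector of the core covariance, probing is optimal below the threshold, and above it is as bad as it can be at a global minimizer. Finally, SGD with orthonormal features performs PCA implicitly and is optimal at arbitrarily large core noise. Together, the two supervised runs reach the optimal error at exactly the noise levels covered by the FTT guarantee, with nothing frozen.

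## 1 Introduction

Empirical risk minimization (ERM) uses any feature that predicts the training labels, including features whose relation to the label disappears after deployment. Kirichenko et al. (2023) observed that the core features often survive in the representation nonetheless, so that refitting the last layer restores accuracy.

Ye et al. (2023) traced the success of this strategy to non-realizable noise. In their experiments, ERM helps when the core noise $\eta_c$ is below the spurious noise $\eta_s$ and can hurt when it is above. For gradient flow, they proved that the limiting probing error is at most $1+\eta_c^2/\eta_s^2$ times the optimum. They also gave a lower bound, which involves a norm of the unknown trained weights. Arguing that label-driven training is unlikely to solve the problem, they proposed Freeze then Train (FTT), which freezes principal components first. FTT is provably optimal unless $\eta_c$ takes one exceptional value $\eta_*$.

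Two questions remain. The upper bound varies smoothly with the noise, so *is there an actual threshold for ERM, and where is it?* And when the core noise is large, *is an unsupervised stage necessary?*

We first show that gradient flow has no threshold. In high dimension it attains $\mathrm{Err}_1$, the error obtained by keeping only the training predictor (Theorem 1). Hence the factor $1+\eta_c^2/\eta_s^2$ cannot be improved for it.

The threshold comes from **sampling noise in the gradient**, which never vanishes when the labels are non-realizable. SGD shrinks the features that the predictor does not use. A least-squares probe sees only their span, and we find the limit of this span (Theorem 2). It changes abruptly at $\eta_c=\eta_*$ (Theorem 3).

We then keep the features orthonormal during training. The same noise now moves the unused features toward principal components (Theorem 4), and supervised training alone reaches the optimal error (Theorem 5). Table 1 summarizes the case of one core coordinate.

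| Core noise | Gradient flow | SGD | Orthonormal SGD |
|---|---|---|---|
| $\eta_c<\eta_s$ | $\mathrm{Err}_1$ | $1$ | $1$ |
| $\eta_s<\eta_c<\eta_*$ | $\mathrm{Err}_1$ | $1$ | $\mathrm{Err}_1$ |
| $\eta_c>\eta_*$ | $\mathrm{Err}_1$ | $\mathrm{Err}_1$ | $1$ |

*Table 1: Limiting probing error divided by the optimum, for one core coordinate. The gradient flow column is a high-dimensional limit. The SGD columns hold in every dimension $d$ and at every width $2\le m<d$. All three methods learn the same training predictor.*

**Related Works on last layer retraining.** The strategy has been studied empirically by Kirichenko et al. (2023) and Izmailov et al. (2022). Qiu et al. (2024) and LaBonte and Muthukumar (2026) study how a spurious feature slows the learning of a more complex core feature. Njaradi et al. (2026) compute the error of linear probing after explicit PCA. Our question concerns the features that remain after the optimal training predictor has been learned.

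**Related Works on the implicit bias of SGD.** Label noise makes SGD drift along a manifold of minimizers and reduce the trace of the Hessian (Blanc et al., 2020; Li et al., 2022). Our Lemma 3 adapts this known principle, following the method of Katzenberger (1991) and Li et al. It is also known that SGD lowers the rank of linear networks and shrinks irrelevant weights (Chen et al., 2023; Beneventano et al., 2024; Varre et al., 2024). The rank-one limit of the weights is the noise equilibrium of Ziyin et al. (2024). These results do not determine the probing error, which is discontinuous where the rank drops. To our knowledge, the limiting span and the resulting thresholds are new. Riemannian SGD (Bonnabel, 2013) and Oja's flow (Oja and Karhunen, 1985) are classical; here the flow arises from a supervised loss.

## 2 Preliminary

Vectors are columns, and $\operatorname{span}W$ is the column space of $W$. The distance between two subspaces is the distance between their orthogonal projectors.

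**Test-time probing.** For a feature matrix $W\in\mathbb R^{d\times m}$, let
$$\ell_{te}(W)=\min_b\tfrac12\mathbb E_{te}(x^\top Wb-y)^2,\qquad \mathrm{Err}(W)=\ell_{te}(W)/\mathrm{err}^*_{te},$$
where $\mathrm{err}^*_{te}$ is the optimal test loss. This quantity depends only on $\operatorname{span}W$, and it is continuous on subspaces of a fixed dimension.

**Long-run behavior.** Let $W_n$ be the iterates of a stochastic method with step size $h$ and a given initialization. Gradient flow describes the first $O(1/h)$ steps. We follow the method for order $1/h^2$ steps. A quantity $F(W_n)$ has *long-run value* $F_\infty$ if, for every $\varepsilon>0$ and all sufficiently large $T$,
$$\lim_{h\to0}\Pr\big[\operatorname{dist}\big(F(W_{\lfloor T/h^2\rfloor}),F_\infty\big)>\varepsilon\big]=0 .$$

**Goal.** We compute the long-run span and the long-run error $\mathrm{Err}_\infty$.

## 3 Theory: Locate the Noise Threshold of ERM

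This section treats unconstrained training. Theorems are proved in Appendix A and lemmas in Appendix B.

### 3.1 Problem Setup

**Data generation mechanism.** We use the model of Ye et al. with Gaussian noise. The input is $x=(x_1,x_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$, and
$$y=\beta^\top x_1+\epsilon_c,\qquad x_2=\begin{cases}y\gamma+\epsilon_s&\text{in training,}\\ \epsilon_s&\text{at test time.}\end{cases}$$
Here $\beta,\gamma$ are unit vectors. The variables $x_1$, $\epsilon_c\sim N(0,\eta_c^2)$ and $\epsilon_s\sim N(0,\eta_s^2I)$ are independent, and $\eta_c,\eta_s>0$. The core feature $x_1$ may have any distribution with a finite sixth moment and $\Sigma=\mathbb E x_1x_1^\top\succ0$. Thus $\mathrm{err}^*_{te}=\eta_c^2/2$.

Let $k$ and $k_-$ count the eigenvalues of $\Sigma$ above and below $\eta_s^2$. We assume that $\beta$ lies in the span $\mathcal K$ of the top $k$ eigenvectors, which follows from the assumptions of Ye et al. Inverses of $\Sigma-\mu I$ are taken on $\mathcal K$. Put
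$$H=\mathbb E_{tr}xx^\top,\quad g=\beta^\top\Sigma\beta,\quad \rho=\frac{\eta_c^2}{\eta_s^2},\quad \alpha=\frac1{1+\rho},\quad v=(\alpha\beta,(1-\alpha)\gamma),$$
and let $\mathcal V=\mathcal K\times\mathbb R\gamma$. The noise level excluded from the FTT guarantee (their Theorem 3) is given by
$$\eta_*^2=\eta_s^2\,\beta^\top\Sigma(\Sigma-\eta_s^2I)^{-1}\beta>\eta_s^2 .$$

**Models.** The network is $x\mapsto x^\top Wb$, with width $2\le m<d$.

**Optimization.** Gradient flow runs on the population square loss. SGD draws a fresh training pair at each step and updates both layers simultaneously:
$$W\leftarrow W-h(x^\top Wb-y)\,xb^\top,\qquad b\leftarrow b-h(x^\top Wb-y)\,W^\top x .$$
There is no regularizer and no injected noise.

### 3.2 Theoretical Analysis: Gradient Noise Matters

Ye et al. showed that $v$ is the optimal training predictor. It therefore lies in the span of every global minimizer, which limits how bad probing can be.

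**Lemma 1.** *In training, $y=v^\top x+r$, where $r\sim N(0,\sigma^2)$ is independent of $x$ and $\sigma^2=\alpha\eta_c^2$. If $v\in\operatorname{span}W$, then*
$$1\le\mathrm{Err}(W)\le\mathrm{Err}_1:=1+\frac{\rho g}{g+\rho\eta_c^2}.$$
*The upper bound is attained if $\operatorname{span}W=\mathbb Rv\oplus E$ with $E\subseteq\mathcal V^\perp$.*

Gradient flow ends at the top of this range.

**Theorem 1 (Lower Bound).** *Fix $d_1,m,\Sigma,\beta,\eta_c,\eta_s$ and let $d_2\to\infty$. Let $W(0)$ have independent entries uniform on $[-d^{-1/2},d^{-1/2}]$, and let $b(0)$ be independent of it with a fixed density. With probability tending to one, gradient flow converges to a global minimizer with $W$ of rank $m$. Moreover,*
$$\lim_{t\to\infty}\mathrm{Err}(W(t))\longrightarrow\mathrm{Err}_1\quad\text{in probability.}$$

Since $\mathrm{Err}_1\to1+\rho$ as $g\to\infty$, the upper bound of Ye et al. is tight at every noise ratio. Nothing special happens at $\rho=1$.

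For SGD, the matrix $W$ tends to rank one, but its span has a limit of full dimension $m$. Define
$$M=(I+\kappa vv^\top)H,\qquad \kappa=\frac{\operatorname{tr}H}{v^\top Hv}.$$
This matrix is self-adjoint and positive definite for the inner product $u^\top Hu'$.

**Theorem 2 (Features of SGD).** *For almost every initialization, SGD has long-run span $\mathbb Rv\oplus E$, where $E$ is spanned by eigenvectors of $M$ for its $m-1$ smallest eigenvalues, counted with multiplicity.*

To see why this creates a threshold, consider the contrast $(-\beta,\gamma)/\sqrt2$. Together with $v$, it spans the core direction. Its training variance is $(\eta_c^2+\eta_s^2)/2$, while each useless direction of $x_2$ has variance $\eta_s^2$. SGD retains directions of low variance, so the contrast should survive roughly when $\eta_c<\eta_s$. The exact boundary is $\eta_*$.

**Theorem 3 (Sharp Threshold).** *For almost every initialization, SGD satisfies the following.*

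*(a) If $\eta_c<\eta_*$ and $m\ge k_-+2$, then $\mathrm{Err}_\infty<\mathrm{Err}_1$ and*
$$\mathrm{Err}_\infty\le1+\alpha(1-\alpha)\,\eta_s^2\,\beta^\top\Sigma(\Sigma-\eta_s^2I)^{-2}\beta .$$
*If in addition $\beta$ is an eigenvector of $\Sigma$, then $\mathrm{Err}_\infty=1$.*

*(b) If $\eta_c>\eta_*$ and $m\le d-k$, then $\mathrm{Err}_\infty=\mathrm{Err}_1$.*

If $\Sigma$ is scaled up, then $\eta_*\to\eta_s$ and the bound in (a) tends to $1$ for every $\beta$. The error then tends to $1$ for $\rho<1$ and to $1+\rho$ for $\rho>1$, so it doubles at the threshold. Part (b) also shows that extra width does not help above the threshold: even $d-k$ features are worth only one.

## 4 Method: Optimal Probing without Freezing

Theorem 3 leaves two difficulties. SGD fails at large core noise, and where it succeeds, the useful features become small. Keeping the features orthonormal addresses both.

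### 4.1 Method: Orthonormal SGD

We train $x\mapsto\zeta x^\top Wb$ by Riemannian SGD under the constraint $W^\top W=I$. Write $\operatorname{polar}(A)=A(A^\top A)^{-1/2}$, and let $\Pi_W(Z)=Z-\frac12W(W^\top Z+Z^\top W)$ be the projection onto the tangent space.

> **Algorithm 1: Orthonormal SGD**
>
> **Input:** step size $h$, output scale $0<\zeta<1/2$, initial $(W,b)$ with $W^\top W=I$.
>
> 1. Draw a training pair $(x,y)$ and set $e=\zeta x^\top Wb-y$.
> 2. Set $G_W=\zeta e\,\Pi_W(xb^\top)$ and $G_b=\zeta e\,W^\top x$.
> 3. Update $W\leftarrow\operatorname{polar}(W-hG_W)$ and $b\leftarrow b-hG_b$, and repeat.
>
> **Output:** $W$.

### 4.2 Theoretical Guarantees of Orthonormal SGD

Let $K$ be the compression of $H$ to $v^\perp$. That is, for $u\perp v$, $Ku$ is the orthogonal projection of $Hu$ onto $v^\perp$.

**Theorem 4 (Features of Orthonormal SGD).** *For almost every initialization, Algorithm 1 has long-run span $\mathbb Rv\oplus E$, where $E$ is spanned by eigenvectors of $K$ for its $m-1$ largest eigenvalues, counted with multiplicity.*

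**Theorem 5 (Optimality without Freezing).** *Let $m\ge k+1$. For almost every initialization, Algorithm 1 satisfies the following.*

*(a) If $\eta_c\notin[\eta_s,\eta_*]$, then $\mathrm{Err}_\infty=1$.*

*(b) If $\eta_s<\eta_c<\eta_*$ and $m\le k+d_2-1$, then $\mathrm{Err}_\infty>1$. If also $k=1$, then $\mathrm{Err}_\infty=\mathrm{Err}_1$.*

*(c) Append the features of an ordinary SGD run whose width is at least $k_-+2$ and less than $d$. For every $\eta_c\ne\eta_*$, the combined features have $\mathrm{Err}_\infty=1$.*

Parts (a) and (c) hold for every $\beta\in\mathcal K$. The window in (b) is narrow for a strong core signal, since $\eta_*^2/\eta_s^2\le\lambda_k/(\lambda_k-\eta_s^2)$, where $\lambda_k$ is the $k$-th largest eigenvalue of $\Sigma$. For example, take $d_1=1$, $\Sigma=100$ and $\eta_s=1$. The window is $1<\eta_c^2<100/99$. At $\eta_c^2=10$, ordinary SGD has six times the optimal error, while Algorithm 1 is optimal with two features.

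### 4.3 Discussions on Orthonormal SGD

**Role of the noise.** Theorem 1 also holds for the gradient flow of the orthonormal network started at $\operatorname{polar}(W(0))$, and our proof covers both cases. The constraint alone therefore gives no improvement.

**Size of the probe.** In Theorem 5(a), the limiting optimal probe has norm one. In Theorem 3(a), the probe must amplify features that decay exponentially in $T$, and a probe of bounded norm eventually does no better than $\mathrm{Err}_1$.

**Generality.** Theorems 2 and 4 hold for any regression $y=v^\top x+r$ with $v\neq0$, $H\succ0$, finite sixth moments, and centered nondegenerate noise independent of $x$. The condition on the output scale becomes $\zeta^2<\|v\|^2/2$.

**Limitations.** Unlike Ye et al., we assume Gaussian noise and a sixth moment. Our $k$ counts all eigenvalues above $\eta_s^2$, so it can exceed theirs. The SGD results take $h\to0$ at fixed dimension, and we do not quantify how small $h$ must be. Explicit PCA may well be faster.

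## 5 Conclusions

The upper bound of Ye et al. is tight for gradient flow, which has no noise threshold. SGD has a sharp one, at the exceptional value of their FTT theorem. With orthonormal features, gradient noise can also do the work of the freezing stage. The quality of a representation under spurious correlations thus depends on the optimizer, even among optimizers that learn the same predictor.

## References

- Bah, Rauhut, Terstiege, Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*.
- Beneventano, Pinto, Poggio (2024). How neural networks learn the support is an implicit regularization effect of SGD. arXiv:2406.11110.
- Blanc, Gupta, Valiant, Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- Bonnabel (2013). Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automatic Control*.
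- Chen, Kunin, Yamamura, Ganguli (2023). Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*.
- Falconer (1983). Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*
- Izmailov, Kirichenko, Gruver, Wilson (2022). On feature learning in the presence of spurious correlations. *NeurIPS*.
- Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*
- Kirichenko, Izmailov, Wilson (2023). Last layer re-training is sufficient for robustness to spurious correlations. *ICLR*.
- LaBonte, Muthukumar (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
- Levinson (1948). The asymptotic nature of solutions of linear systems of differential equations. *Duke Math. J.*
- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
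- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria, Bologna*.
- Njaradi, Dominé, Swanson, Mondelli, Saxe (2026). Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105.
- Oja, Karhunen (1985). On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *J. Math. Anal. Appl.*
- Qiu, Kuang, Goel (2024). Complexity matters: Dynamics of feature learning in the presence of spurious correlations. arXiv:2403.03375.
- Varre, Sagitova, Flammarion (2024). SGD vs GD: Rank deficiency in linear networks. *NeurIPS*.
- Ye, Zou, Zhang (2023). Freeze then Train: Towards provable representation learning under spurious correlations and feature noise. *AISTATS*; arXiv:2210.11075.
- Ziyin, Wang, Li, Wu (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*.

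## A Proof of Theorems

We treat the two networks together. Let $\Theta$ be the manifold of parameters $\theta=(W,b)$, with the metric induced by the Euclidean one. For the ordinary network, set $\zeta=1$ and let $\Pi_W$ be the identity. Define
$$\delta=\zeta Wb-v,\qquad L=\tfrac12\delta^\top H\delta,\qquad\Gamma=\{\theta:\delta=0\}.$$
Thus $L$ is the excess training loss. Let $J$ be the differential of $\delta$ on the tangent space of $\Theta$, so that $J^\top z=\zeta(\Pi_W(zb^\top),W^\top z)$. Both algorithms take the form
$$\theta_{n+1}=\mathcal P(\theta_n-hG),\qquad G=(x^\top\delta-r)J^\top x,\qquad \mathbb EG=\nabla L,$$
where $\mathcal P$ is either the identity or the polar map on $W$. Let $R=\frac12\mathbb E\|J^\top x\|^2$. The letters $c,C$ denote positive constants.

**Lemma 2.** *The set $\Gamma$ is an analytic manifold. Every gradient flow trajectory is bounded and converges, either to a point of $\Gamma$ or to a point with $b=0$ and $W^\top Hv=0$. The basin $\mathcal B$ of $\Gamma$ is open and has null complement. The limit map $\Phi:\mathcal B\to\Gamma$ is a smooth submersion. Near any compact subset of $\Gamma$,*
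$$\|\theta-\Phi(\theta)\|\le C\sqrt L,\qquad\|\nabla L\|^2\ge cL .$$

**Lemma 3.** *Let $\theta_0\in\mathcal B$, and let $\bar\theta$ solve the slow flow $\dot{\bar\theta}=-\nabla_\Gamma R(\bar\theta)$ on $\Gamma$ from $\Phi(\theta_0)$. For each $T>0$, $\theta_{\lfloor T/h^2\rfloor}\to\bar\theta(\sigma^2T/2)$ in probability as $h\to0$.*

Preimages of null sets under a submersion are null. To prove Theorems 2 and 4, it therefore suffices to find the limiting span of the slow flow from almost every point of $\Gamma$, and to check that it has dimension $m$.

Write $a=\eta_s^2$ and $e_\gamma=(0,\gamma)$. Direct calculation gives
$$H=\begin{pmatrix}\Sigma&\Sigma\beta\gamma^\top\\ \gamma\beta^\top\Sigma&aI+(g+\eta_c^2)\gamma\gamma^\top\end{pmatrix}\succ0,\qquad Hv=(\Sigma\beta,(g+\eta_c^2)\gamma)=(H-aI)e_\gamma.\tag{1}$$
The subspaces $\mathcal V$ and $\mathcal V^\perp$ are invariant under $H$ and $M$. On $\mathcal V^\perp$ the operators $H,M,K$ coincide. There they have $k_-$ eigenvalues below $a$, and all the others, at least $d_2-1$ of them, equal $a$.

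**Lemma 4.** *Let $\eta_c\ne\eta_*$.*

*(i) On $\mathcal V$, the top $k$ eigenvalues of $M$ exceed $a$. For the remaining eigenvalue $\mu$, the difference $\mu-a$ has the sign of $\eta_c-\eta_*$.*

*(ii) On $\mathcal V\cap v^\perp$, the top $k-1$ eigenvalues of $K$ exceed $a$. For the remaining eigenvalue $\mu'$, the difference $\mu'-a$ has the sign of $(\eta_c-\eta_*)(\eta_c-\eta_s)$.*

### A.1 Proof of Theorem 1

**Proof sketch.** Rotational symmetry reduces the flow to a fixed dimension. There the initialization converges to a point from which only one feature moves.

**Reduction.** Let $\mathcal F=\mathbb R^{d_1}\times\mathbb R\gamma$, and split $W(0)=W_F+W_\perp$ along $\mathcal F\oplus\mathcal F^\perp$. We have $\mathbb E\|W_F\|_F^2=(d_1+1)m/(3d)$. By the law of large numbers, $W_F\to0$ and $W_\perp^\top W_\perp\to c_0^2I$ in probability, with $c_0^2=1/3$. For the polar initialization the same holds with $c_0=1$.

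Both the training and the test second-moment matrices equal $aI$ on $\mathcal F^\perp$. Hence the columns of $W(t)$ stay in $\mathcal F\oplus\operatorname{span}W_\perp$. Identify this space with $\mathcal F\oplus\mathbb R^m$ using the orthonormal basis $\operatorname{polar}(W_\perp)$. We obtain the instance with $d_2=m+1$, and its initial matrix tends to $W^\circ=\binom{0}{c_0I}$.

Condition on $b(0)\ne0$. By Lemma 2 and continuity of $\mathrm{Err}$ at matrices of rank $m$, it suffices to show that the flow from $(W^\circ,b(0))$ converges to a point of $\Gamma$ with rank $m$ and error $\mathrm{Err}_1$.

**The limiting trajectory.** Put $e=b(0)/\|b(0)\|$ and $q=Hv\in\mathcal F$. By substitution, the solution is $b=\bar be$ and $W=we^\top+W^\circ(I-ee^\top)$, where $w\in\mathcal F\oplus\mathbb Re$ and
$$\dot w=\zeta\bar b\,\big(z-\iota(w^\top z)w\big),\qquad\dot{\bar b}=\zeta w^\top z,\qquad z=q-\zeta\bar bHw .$$
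Here $\iota=0$ for the ordinary network and $\iota=1$ for the orthonormal one.

In an orthonormal eigenbasis of $H$ on $\mathcal F$, we have $\dot w_i=\zeta\bar bq_i+a_i(t)w_i$, with $a_i$ bounded and $w_i(0)=0$. So $q^\top w>0$ for $t>0$, as long as $\bar b>0$. During that time $\dot{\bar b}\ge-C\bar b$, and hence $\bar b$ stays positive forever.

If the limit were outside $\Gamma$, Lemma 2 would give $\bar b\to0$ and $q^\top w\to0$. But then
$$\tfrac d{dt}q^\top w=\zeta\bar b(\|q\|^2+o(1))>0$$
for large $t$, which is impossible for a positive function tending to zero. So the limit lies in $\Gamma$. Its span is $\mathbb Rv\oplus(\{0\}\times e^\perp)$, which has dimension $m$ and, by Lemma 1, error $\mathrm{Err}_1$. ∎

### A.2 Proof of Theorem 2

**Proof sketch.** The unused features solve a linear equation whose coefficient tends to $-M$. We follow their exterior product by asymptotic integration in the manner of Levinson (1948). The coefficient itself depends on the features, so we use analyticity to show that the slowest mode is almost never missed.

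**Reduced equations.** Put $\tau=\operatorname{tr}H$ and $s=\|b\|^2$. Then $2R=\tau s+\operatorname{tr}W^\top HW$. The normal vectors of $\Gamma$ have the form $(pb^\top,W^\top p)$, so the slow flow is
$$\dot W=-HW+pb^\top,\qquad\dot b=-\tau b+W^\top p,\qquad p=(sI+WW^\top)^{-1}(H+\tau I)v .$$
Here $p$ is determined by $\frac d{dt}(Wb)=0$.

Let the columns of $Q(0)$ be an orthonormal basis of $b(0)^\perp$. The equation $\dot Q=-b\dot b^\top Q/s$ preserves $Q^\top Q=I$ and $Q^\top b=0$. For $U=WQ$ we obtain $W=vb^\top/s+UQ^\top$ and
$$\dot U=-(H+vp^\top/s)U,\qquad\dot s=-2\tau s+2v^\top p.\tag{2}$$
Since $WW^\top=vv^\top/s+UU^\top$, this is an autonomous rational system on the connected set $\Omega=(0,\infty)\times\mathbb R^{d\times(m-1)}$.

Choosing $Q$ locally as a function of $b$ makes $(b,U)$ a chart of $\Gamma$. In this chart,
$$2R=\tau s+v^\top Hv/s+\operatorname{tr}U^\top HU .$$
This function is proper on $\Gamma$, and its critical points are given by $U=0$ and $s=s_*:=\kappa^{-1/2}$. Every solution of (2) therefore converges to $(s_*,0)$.

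At this point $p=Hv/s_*$, so the linearized equation for $U$ is $\dot U=-MU$. The equation for $s$ has no term linear in $U$, and at $U=0$ it reads
$$\dot s=\frac{2\tau s(s_*^2-s^2)}{s^2+\|v\|^2}.$$
All eigenvalues of the linearization are thus negative. Consequently $z=(s-s_*,U)$ satisfies $\|z(t)\|\le C\|z(0)\|e^{-ct}$ for all sufficiently small initial values, real or complex.

**Convergence of the span.** Let $\wedge U$ be the exterior product of the columns of $U$. Let $M^\wedge$ be the operator induced by $M$ on such products through the Leibniz rule. It is diagonalizable, and its smallest eigenvalue $\Lambda$ is the sum of the $m-1$ smallest eigenvalues of $M$. Set $A=M^\wedge-\Lambda I$. Then $e^{-At}$ converges to a projection $P_0$ onto $\ker A$.

For small $z(0)$, equation (2) shows that $\omega(t)=e^{\Lambda t}\wedge U(t)$ satisfies
$$\dot\omega=-(A+D(t))\omega,\qquad\|D(t)\|\le C\|z(0)\|e^{-ct}.$$
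Variation of constants gives
$$\omega(t)=e^{-At}\omega(0)-\int_0^te^{-A(t-t')}D(t')\omega(t')\,dt' .$$
By Grönwall's inequality, $\|\omega(t)\|\le C\|\omega(0)\|$. Hence $\omega(t)$ converges, uniformly for small complex $z(0)$, to some $\omega_\infty\in\ker A$ with
$$\|\omega_\infty-P_0\omega(0)\|\le C\|z(0)\|\,\|\omega(0)\|.\tag{3}$$

As a uniform limit of holomorphic functions, $\omega_\infty$ is analytic in the initial value near the equilibrium. Every real trajectory enters this neighborhood, and $\omega_\infty(z(0))=e^{\Lambda t}\omega_\infty(z(t))$. So $\omega_\infty$ exists and is real analytic on all of $\Omega$.

Now start from $s=s_*$, with the columns of $U$ equal to small multiples of $m-1$ independent bottom eigenvectors of $M$. Then $P_0\omega(0)=\omega(0)\neq0$, and (3) gives $\omega_\infty\ne0$. The zero set of $\omega_\infty$ is therefore null in $\Omega$. Using the charts $(b,U)$, the corresponding subset of $\Gamma$ is null as well.

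Outside this set, $\omega_\infty$ is a nonzero limit of exterior products. It represents an $(m-1)$-dimensional subspace $E$, and $\operatorname{span}U(t)\to E$. Since $M^\wedge\omega_\infty=\Lambda\omega_\infty$, the subspace $E$ is $M$-invariant and $M$ has trace $\Lambda$ on it. So $E$ is spanned by eigenvectors for the $m-1$ smallest eigenvalues.

**Transversality.** It remains to show that $v\notin E$. The Rayleigh quotient of $M$ is
$$\frac{\|Hu\|^2+\kappa(v^\top Hu)^2}{u^\top Hu}.$$
It is at most $\|H\|$ on the hyperplane $v^\top Hu=0$, and hence on $E$ by the min–max principle. At $u=v$ it exceeds $\tau\ge\|H\|$. Therefore $v\notin E$, and $\operatorname{span}W(t)=\mathbb Rv+\operatorname{span}U(t)\to\mathbb Rv\oplus E$. ∎

### A.3 Proof of Theorem 3

**Proof sketch.** Lemma 4 decides whether $E$ contains a vector of $\mathcal V$. When it does, that vector cancels the spurious part of $v$.

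**Part (b).** By Lemma 4, the $d-k-1$ eigenvalues of $M$ on $\mathcal V^\perp$ are strictly smaller than all those on $\mathcal V$. So $E\subseteq\mathcal V^\perp$, and Lemma 1 applies.

**Part (a).** Exactly $k_-+1\le m-1$ eigenvalues of $M$ lie below $a$. Hence $E$ contains the eigenvector $u=(u_1,t\gamma)\in\mathcal V$ with eigenvalue $\mu<a$. It satisfies
$$(H-\mu I)u=\xi v,\qquad \xi=-\kappa v^\top Hu.\tag{4}$$
Taking the inner product with $e_\gamma$ and using (1) gives $(a-\mu)t=(1-\alpha+1/\kappa)\xi$. If $t=0$, then $\xi=0$ and $(\Sigma-\mu I)u_1=0$, which forces $u=0$. We may therefore normalize $t=1$, and then $\xi>0$.

The first block of (4) yields
$$u_1=-\beta-\psi(\Sigma-\mu I)^{-1}\beta,\qquad\psi=\mu-\alpha\xi<a .$$
By (1),
$$0>v^\top Hu=\eta_c^2-\psi\,\beta^\top\Sigma(\Sigma-\mu I)^{-1}\beta,$$
so $\psi>0$. The long-run span contains
$$v-(1-\alpha)u=\big(\beta+(1-\alpha)\psi(\Sigma-\mu I)^{-1}\beta,\ 0\big).$$
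If $\beta$ is an eigenvector, this is a positive multiple of $(\beta,0)$, and $\mathrm{Err}_\infty=1$. In general, using this vector as the predictor gives
$$\mathrm{Err}_\infty-1\le\frac{(1-\alpha)^2a^2}{\eta_c^2}\,\beta^\top\Sigma(\Sigma-aI)^{-2}\beta .$$
This is the stated bound, because $(1-\alpha)a=\alpha\eta_c^2$.

Finally, at the best multiple of $v$, the gradient of the test loss is a nonzero multiple of $(\rho\Sigma\beta,-g\gamma)$. The inner product of this vector with $u$ is $\rho\beta^\top\Sigma u_1-g<0$. Adding $u$ thus strictly lowers the error. ∎

### A.4 Proof of Theorem 4

**Proof sketch.** Under the constraint, the variance of the features enters $R$ with a negative sign. The slow flow is then Oja's flow on $v^\perp$.

We have $\Pi_W(Z)=(I-WW^\top)Z+\frac12W(W^\top Z-Z^\top W)$, and $\zeta\|b\|=\|v\|$ on $\Gamma$. Hence, on $\Gamma$,
$$\|J^\top x\|^2=\|v\|^2\|x\|^2-\tfrac12(v^\top x)^2-\chi\|W^\top x\|^2,\qquad\chi=\tfrac12\|v\|^2-\zeta^2 .$$
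Since $\|v\|^2=\alpha^2+(1-\alpha)^2\ge\frac12$, we have $\chi>0$. Taking expectations, $R=\text{const}-\frac\chi2\operatorname{tr}W^\top HW$.

A tangent vector $(Z,b')$ of $\Gamma$ has $W^\top Z$ skew-symmetric and $Zb+Wb'=0$. In particular $(I-WW^\top)Zb=0$. It follows that $\operatorname{tr}W^\top HZ=\langle X,Z\rangle$, where
$$X=(I-WW^\top)HW\big(I-bb^\top/\|b\|^2\big).$$
The vector $(X,0)$ is itself tangent to $\Gamma$. So the slow flow is $\dot W=\chi X$, $\dot b=0$.

Let $U=WQ$, with $Q$ a fixed orthonormal basis of $b^\perp$. The columns of $U$ are orthonormal and lie in $v^\perp$, and
$$\dot U=\chi\big(KU-U(U^\top KU)\big).$$
The second term only changes the basis, so $\operatorname{span}U(t)=e^{\chi tK}\operatorname{span}U(0)$. As in A.2, this span converges to a top invariant subspace of $K$ whenever $\wedge U(0)$ has a nonzero component in the top eigenspace of $K^\wedge$.

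That component is an analytic function of $U(0)$ and is not identically zero. The manifold of orthonormal $(m-1)$-frames in $v^\perp$ is connected because $m<d$. So the component vanishes only on a null set, which corresponds to a null subset of $\Gamma$ in the local parametrization $(b,U)$. ∎

### A.5 Proof of Theorem 5

**Part (a).** By Lemma 4, the eigenvectors of $K$ with eigenvalue above $a$ span $\mathcal V\cap v^\perp$, which has dimension $k\le m-1$. The long-run span therefore contains $\mathcal V$, and with it $(\beta,0)$.

For the other parts, let $u'\in\mathcal V\cap v^\perp$ be the eigenvector of $K$ for $\mu'$.

**Part (b).** Here $\mu'<a$, and at least $k+d_2-2\ge m-1$ eigenvalues of $K$ are at least $a$. So the long-run span is orthogonal to $u'$. If it contained $(\beta,0)$, then $u'$ would be orthogonal to both $(\beta,0)$ and $v$, and hence to $e_\gamma$. This would put $u'$ in $\mathcal K\times\{0\}$ and force $\mu'>a$, a contradiction. If $k=1$, then $E\subseteq\{v,u'\}^\perp=\mathcal V^\perp$, and Lemma 1 applies.

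**Part (c).** By (a), we may assume $\eta_s\le\eta_c<\eta_*$, so that $\mu'\le a$. The orthonormal run supplies $\mathcal V\cap u'^\perp$. The ordinary run supplies the vector $u$ of (4). It suffices to show that $u^\top u'\neq0$.

Write $Hu'=\mu'u'+\xi'v$. If $u^\top u'=0$, then (4) and the symmetry of $H$ give $\xi'\,v^\top u=0$. There are two cases.

- If $v^\top u=0$, then $Ku=\mu u$ with $\mu<a$.
- If $\xi'=0$, then $Mu'=\mu'u'$ with $\mu'\le a$.

In either case Lemma 4 makes $u$ and $u'$ parallel, a contradiction. So $(\beta,0)$ is a sum of vectors from the two long-run spans. Each summand is approximated by the features of its run, and the combined error tends to $1$. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

The residual is $r=\alpha\epsilon_c-(1-\alpha)\gamma^\top\epsilon_s$, with variance $\alpha\eta_c^2$. The input is a function of $x_1$ and $\gamma\epsilon_c+\epsilon_s$. The covariance of the latter with $r$ is $(\alpha\eta_c^2-(1-\alpha)\eta_s^2)\gamma=0$. The noises are jointly Gaussian and independent of $x_1$, so $r$ is independent of $x$.

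Next,
$$\mathrm{Err}(W)=1+\eta_c^{-2}\min_{u\in\operatorname{span}W}\big[(u_1-\beta)^\top\Sigma(u_1-\beta)+\eta_s^2\|u_2\|^2\big].$$
For $u=t(\beta,\rho\gamma)$, the bracket equals $(t-1)^2g+t^2\rho\eta_c^2$. Minimizing over $t$ gives $\mathrm{Err}_1$. The subspaces $\mathcal V$ and $\mathcal V^\perp$ are orthogonal for the form $\operatorname{diag}(\Sigma,\eta_s^2I)$, so adding a component in $\mathcal V^\perp$ cannot help. ∎

### B.2 Proof of Lemma 2

If $J^\top z=0$, then $W^\top z=0$, and so $zb^\top=\Pi_W(zb^\top)=0$. Thus $J$ is onto wherever $b\ne0$, and in particular on $\Gamma$. It follows that $\Gamma$ is an analytic manifold and that $\|\nabla L\|^2\ge cL$ locally. It also follows that critical points outside $\Gamma$ have $b=0$ and $W^\top Hv=0$.

**Local behavior.** Smoothness of limit maps goes back to Falconer (1983); we give a direct argument. Near a point of $\Gamma$, choose analytic coordinates $(\vartheta,\delta)$. The flow satisfies $\dot\delta=-JJ^\top H\delta$ and $\dot\vartheta=O(\|\delta\|)$, and $JJ^\top\succ0$ at the base point. On a small complex neighborhood we therefore have $\frac d{dt}\delta^*H\delta\le-c\,\delta^*H\delta$.

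Trajectories starting close enough stay in this neighborhood, have length $O(\|\delta(0)\|)$, and converge uniformly. So $\Phi$ is analytic near $\Gamma$ and $\|\theta-\Phi(\theta)\|\le C\sqrt L$. Since $\Phi$ is the identity on $\Gamma$, it is a submersion nearby. Composing with the finite-time flow, which is a local diffeomorphism, shows that $\mathcal B$ is open and that $\Phi$ is a submersion on all of $\mathcal B$.

**Global behavior.** Since $L$ decreases, $Wb$ is bounded. This bounds the orthonormal trajectory. For the ordinary network, $S=W^\top W-bb^\top$ is conserved and $\|Wb\|^2=\|b\|^4+b^\top Sb$. So $b$ is bounded, and then so is $W$.

We now use two standard results.

- A precompact gradient trajectory of an analytic function on an analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984).
- For a smooth gradient flow defined for all $t\ge0$ on a second-countable Riemannian manifold, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set (Bah et al., 2022).

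At a critical point outside $\Gamma$, take a unit vector $e$ and consider the tangent direction $(Hve^\top,\varepsilon e)$. The second derivative of $L$ in this direction is $-2\zeta\varepsilon\|Hv\|^2+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. Hence $\mathcal B$ has null complement. ∎

### B.3 Proof of Lemma 3

Following Katzenberger (1991) and Li et al. (2022), we track $\Phi(\theta_n)$. We include the proof because our noise is unbounded and $\Theta$ may be curved.

The slow flow exists for all time because $R$ is proper on $\Gamma$. Let $\mathcal U$ be the closed $r_0$-neighborhood of $\bar\theta([0,\sigma^2T/2])$ in $\Theta$. Choose $r_0$ so that the closed $2r_0$-neighborhood lies in $\mathcal B$ and satisfies the estimates of Lemma 2. Multiply $\Phi$ and $L^2$ by a nonnegative smooth cutoff that has compact support in $\mathcal B$ and equals one on this larger neighborhood. Constants below do not depend on $h$ or $\varepsilon$.

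**One step.** For a tangent vector $\xi$, the curve $t\mapsto\mathcal P(\theta+t\xi)$ has initial velocity $\xi$ and initial acceleration normal to $\Theta$. Indeed,
$$\operatorname{polar}(W+tZ)=W+tZ-\tfrac{t^2}2WZ^\top Z+O(t^3).$$
So, for smooth compactly supported $f$ and $\theta\in\mathcal U$,
$$f(\mathcal P(\theta+\xi))=f(\theta)+\langle\nabla f,\xi\rangle+\tfrac12\nabla^2f[\xi,\xi]+O(\|\xi\|^3).\tag{5}$$
This holds for all $\xi$ because $f$ is bounded. For the same reason, the remainder after the linear term is $O(\min\{\|\xi\|,\|\xi\|^2\})$, and its square is $O(\|\xi\|^3)$. The moment assumption gives $\mathbb E\|G\|^3\le C$ on $\mathcal U$.

**The drift.** Let $f$ be a coordinate of $\Phi$. It is constant along gradient flow, so $\langle\nabla f,\nabla L\rangle=0$. On $\Gamma$ we have
$$\nabla L=0,\qquad\nabla^2L=J^\top HJ,\qquad\Delta L=2R,\qquad\mathbb E\,GG^\top=\sigma^2\nabla^2L,$$
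where the last identity uses the independence in Lemma 1.

Differentiating $\langle\nabla f,\nabla L\rangle=0$ at a point of $\Gamma$ gives $J\nabla f=0$, so $\nabla f$ is tangent to $\Gamma$. Taking the Laplacian instead gives
$$2\langle\nabla^2f,\nabla^2L\rangle+\langle\nabla f,\nabla\Delta L\rangle=0,$$
because the other terms of Bochner's formula contain the factor $\nabla L$. Since $\Phi$ is the identity on $\Gamma$, we conclude that
$$d\Phi[G]=0,\qquad\mathbb E\,\nabla^2\Phi[G,G]=-\sigma^2\nabla_\Gamma R\qquad\text{on }\Gamma.\tag{6}$$

**Reaching $\Gamma$.** Fix a small $\varepsilon>0$. Choose $t_0$ so that gradient flow at time $t_0$ is within $\varepsilon^2/2$ of $\Phi(\theta_0)$, and let $n_0=\lfloor t_0/h\rfloor$. On compact sets, an SGD increment has mean $-h\nabla L+O(h^2)$ and variance $O(h^2)$. Apply the Doob and Grönwall inequalities to the iterates, stopped on leaving a compact neighborhood of the trajectory. They show that $\|\theta_{n_0}-\Phi(\theta_0)\|\le\varepsilon^2$ with probability tending to one. We condition on such a value of $\theta_{n_0}$.

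**Staying near $\Gamma$.** Let $N=\lfloor T/h^2\rfloor$. Let $\nu$ be the first $n\ge n_0$ at which $n=N$, or $\theta_n\notin\mathcal U$, or $L(\theta_n)>\varepsilon^2$. A step has length at most $2h\|G\|$. The probability that some step before $\nu$ is longer than $r_0$ is thus $O(Nh^3)=O(h)$. Outside this event, the cutoff equals one at $\theta_\nu$.

On $\mathcal U$ we have $\langle\nabla L^2,\nabla L\rangle\ge cL^2$ and $\|\nabla^2L^2\|\le CL$. By (5), the expected increment of the cut-off $L^2$ is at most
$$-chL^2+Ch^2L+Ch^3\le C'h^3 .$$
Its initial value is $O(\varepsilon^8)$. Optional stopping and Markov's inequality give
$$\Pr[L(\theta_\nu)>\varepsilon^2]\le C(\varepsilon^4+h/\varepsilon^4).\tag{7}$$

**Following the slow flow.** Let $Y_n=\Phi(\theta_n)$. For $n_0\le n<\nu$ we have $\|\theta_n-Y_n\|\le C\varepsilon$. The linear term in (5) has mean exactly zero, since $d\Phi[\nabla L]=0$. By (6),
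$$Y_{n+1}-Y_n=-\tfrac12\sigma^2h^2\nabla_\Gamma R(Y_n)+O(h^2\varepsilon+h^3)+Z_n,$$
where $Z_n$ is a martingale difference with conditional variance $O(h^2\varepsilon^2+h^3)$. The Doob and Grönwall inequalities now yield
$$\mathbb E\max_{n_0\le n\le\nu}\big\|Y_n-\bar\theta\big(\tfrac12\sigma^2h^2(n-n_0)\big)\big\|\le C(\varepsilon+\sqrt h).$$

Combine this with (7). Outside an event of probability $C\sqrt\varepsilon+o(1)$ as $h\to0$, we have $L(\theta_\nu)\le\varepsilon^2$, and $\theta_\nu$ is within $\sqrt\varepsilon+C\varepsilon<r_0$ of the corresponding point of the slow trajectory. Then $\theta_\nu\in\mathcal U$, so $\nu=N$. Since $h^2(N-n_0)\to T$, letting $h\to0$ and then $\varepsilon\to0$ completes the proof. ∎

### B.4 Proof of Lemma 4

We work on $\mathcal V$. In the decomposition $\mathcal K\times\mathbb R\gamma$,
$$B:=H-aI=\begin{pmatrix}\Sigma-aI&\Sigma\beta\\ \beta^\top\Sigma&g+\eta_c^2\end{pmatrix}.$$
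The upper left block is positive definite. Its Schur complement is
$$g+\eta_c^2-\beta^\top\Sigma^2(\Sigma-aI)^{-1}\beta=\eta_c^2-\eta_*^2 .$$
So the top $k$ eigenvalues of $B$ are positive, and $\det B$ has the sign of $\eta_c-\eta_*$.

**(i)** The matrix $M$ is similar to $H+\kappa H^{1/2}vv^\top H^{1/2}\succeq H$. Its top $k$ eigenvalues therefore exceed $a$. By (1), $M-aI=(I+\kappa ve_\gamma^\top)B$, so
$$\det(M-aI)=\big(1+\kappa(1-\alpha)\big)\det B .$$
This determines the sign of $\mu-a$.

**(ii)** By interlacing, the top $k-1$ eigenvalues of $K$ exceed $a$. By (1), $B(e_\gamma-v)=av$, so
$$v^\top B^{-1}v=\frac{v^\top(e_\gamma-v)}a=\frac{\alpha(1-2\alpha)}a .$$
This has the sign of $\eta_c-\eta_s$. Cramer's rule, in an orthonormal basis containing $v/\|v\|$, gives
$$\det(K-aI)=\det B\cdot\frac{v^\top B^{-1}v}{\|v\|^2},$$
which determines the sign of $\mu'-a$. ∎
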